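# Equilibrium and Regret in Consumer Networks with Nonlinear Utilities: A Short Proof via Best-Response Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the equilibrium and regret guarantees of Bracale and Michailidis (2026) for monopoly pricing over a consumer network. Both rest on one inequality: a consumption profile that is close to its own best response is close to equilibrium. This yields their uniqueness theorem in full. Their main regret theorem is false as printed, and we exhibit two markets satisfying its hypotheses that no policy confined to the feasible prices can tell apart. We prove all of its conclusions under the two sampling properties that the original proof uses, and show that both hold once exploration prices range over a sufficiently wide box. The argument needs neither Hölder continuity nor interior equilibria, and gives regret of order $\sqrt N\,T^{3/4}\ln^{1/3}T$ regardless of the Hölder exponent.

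## 1 Introduction and Related Work

A discount offered to one consumer changes what her neighbors buy. A seller who does not know the consumers' utilities must therefore estimate them and also control how the estimation errors spread through the network.

Bracale and Michailidis (2026), cited below as [BM], study this problem on directed, signed networks. Their Theorem 2 gives a unique equilibrium under either a contraction condition or a variational condition. Their Theorem 4 builds on it to bound the regret of a policy that explores, fits isotonic regressions, and commits to a plug-in price.

Their analysis bounds the error in marginal utility and then converts it into an error in consumption. In this paper we measure the error in consumption from the start, by passing the estimate through the true best response. This error is small on the whole consumption interval, endpoints included, and it is exactly the residual that controls the distance to equilibrium.

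**Prior Work on Network Equilibria.** The linear-quadratic game and its pricing problem were studied by Ballester et al. (2006) and Candogan et al. (2012). Parise and Ozdaglar (2019) treat nonlinear network games through the existence and uniqueness theorems for strongly monotone maps and uniform P-functions in Facchinei and Pang (2003). Residual error bounds are a standard tool of that theory (Pang, 1987). We prove the one we need directly, and deduce existence by the a priori bound method of Schaefer (1955).

**Prior Work on Isotonic Learning.** Like Bracale et al. (2025), [BM] follow Mösching and Dümbgen (2020). Their proof combines a min–max formula, a maximal inequality over all sample windows, an imported uniform lower bound on the empirical measure, and a Hölder bias bound away from the boundary. Yang and Barber (2019) obtain uniform rates quickly from a contraction theorem for the isotonic projection. That route would still need separate arguments here for the random design and the boundary.

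Studying an isotonic estimator through its inverse is an established idea (Groeneboom, 1985; Durot, 2008). Closest to our Lemma 1 is the work of Banerjee et al. (2019), who bound the inverse error at every level under two-sided bounds on the derivative. The block perturbation in our proof is classical; see Mösching and Dümbgen (2020, Proposition 4.2). Removing bias by randomizing over a wide range is the idea behind the special regressor of Lewbel (2000) and the uniform exploration prices of Fan et al. (2024).

Our **key contributions** are the following.

1. **One argument for both equilibrium conditions.** Theorem 1 proves [BM, Theorem 2], including existence on unbounded domains, without constructing a weighted norm.
2. **A short proof of the regret bounds.** Theorem 2 replaces the four statistical ingredients listed above with one perturbation and one Chernoff bound. It also improves the rate whenever the Hölder exponent is below one.
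3. **A necessary correction.** Proposition 1 refutes [BM, Theorem 4] as printed. Proposition 2 restores its conclusions by widening the exploration range.

Beyond elementary analysis and probability, we use only Brouwer's theorem: a continuous map of a nonempty compact convex subset of $\mathbb R^N$ into itself has a fixed point.

**General notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\rho(\cdot)$ for the spectral radius. Absolute values and inequalities for vectors and matrices are entrywise. An interval $I$ has length $|I|$, and $\mathring{\mathcal X}$ is the interior of $\mathcal X$.

## 2 Problem Formulation

**Model Setup.** There are $N$ consumers, an interaction matrix $G\in\mathbb R^{N\times N}$ with zero diagonal, and a network strength $\delta\ge0$. Consumer $i$ chooses $x_i$ in a nonempty closed interval $\mathcal X_i$. Let $\mathcal X=\prod_i\mathcal X_i$.

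**Consumer objective.** At prices $p$, consumer $i$ maximizes
$$\bigl(a_i-b_ip_i+\delta(Gx)_i\bigr)x_i-h_i(x_i).$$

**Assumption 1.** Each $h_i$ is continuously differentiable and $\mu_i$-strongly convex on $\mathcal X_i$, with $\mu_i>0$.

Put $\psi_i=h_i'-a_i$, $B=\operatorname{diag}(b_i)$, $D=\operatorname{diag}(\mu_i)$ and $\mu=\min_i\mu_i$.

**Seller objective.** The seller seeks a maximizer $p^\star$ of $r(p)=p^\top x^\star(p)$ over a set $\mathcal P$, where $x^\star(p)$ is the consumers' Nash equilibrium.

### 2.1 Best responses and Nash equilibrium

For $s\in\mathbb R$, let $f_i(s)$ be the unique maximizer of $(a_i+s)u-h_i(u)$ over $u\in\mathcal X_i$. The point $u=f_i(s)$ is characterized by $(s-\psi_i(u))(v-u)\le0$ for all $v\in\mathcal X_i$. In particular, $f_i(\psi_i(u))=u$ on $\mathcal X_i$.

Adding the conditions for $s$ and $s'$, each tested at the other maximizer, and using strong convexity gives
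$$\mu_i\bigl(f_i(s)-f_i(s')\bigr)^2\le(s-s')\bigl(f_i(s)-f_i(s')\bigr).\tag{1}$$
Thus $f_i$ is nondecreasing and $1/\mu_i$-Lipschitz. The Nash equilibria are the fixed points of
$$\Gamma_p:\mathbb R^N\to\mathcal X,\qquad \Gamma_p(x)=f(\delta Gx-Bp),$$
where $f$ acts coordinatewise.

### 2.2 Uniqueness and the residual bound

**Assumption 2.** One of the following conditions holds, and $\kappa$ is defined accordingly.

- **Contraction:** $M=\delta D^{-1}|G|$ satisfies $\rho(M)<1$. Set $\kappa=\|(I_N-M)^{-1}\|$.
- **Variational:** for some $m>0$, $z^\top(D-\delta G)z\ge m\|z\|^2$ for all $z$. Set $\kappa=1+\delta\|G\|/m$.

These are the two conditions of [BM, Theorem 2].

**Theorem 1 (Equilibrium).** *Under Assumptions 1 and 2, every $p\in\mathbb R^N$ has exactly one Nash equilibrium $x^\star(p)$. For all $x,p'\in\mathbb R^N$,*
$$\|x-x^\star(p)\|\le\kappa\|x-\Gamma_p(x)\|,\tag{2}$$
$$\|x^\star(p')-x^\star(p)\|\le\kappa\|D^{-1}B(p'-p)\|.\tag{3}$$

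**Remark 1 (Existence).** Coercivity alone, which [BM, Theorem 1] invokes, does not give existence. Take $N=2$, $\mathcal X_i=[0,\infty)$, $h_i(u)=u^2/2$, and $\delta G_{12}=\delta G_{21}=a_i-b_ip_i=1$. An equilibrium would satisfy both $x_1=1+x_2$ and $x_2=1+x_1$.

## 3 Seller optimization with unknown utilities

From now on, each $\mathcal X_i$ is compact with positive length, $\mathcal P$ is nonempty, compact and convex, and $B$ is invertible. The seller knows $\delta G$ and $B$ but not $\psi$. Define
$$F(x)=\psi(x)-\delta Gx,\qquad Q=-B^{-1}F,\qquad R(T)=\sum_{t=1}^T\bigl(r(p^\star)-r(p^t)\bigr).$$
In [BM], posting $p^t$ produces an observation $x^t\in\mathcal X$ with
$$F(x^t)=-Bp^t+\xi^t.\tag{4}$$
The shocks $\xi^t$ are i.i.d. and independent of the exploration prices. Their coordinates are independent, centered and sub-Gaussian, with variance proxies at most $\sigma^2$, where $\sigma>0$.

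**Algorithm 1.** The inputs are an exploration length $n\le T$ and a compact exploration set $\mathcal P_0$ of positive volume.

1. For $t\le n$, draw $p^t$ independently and uniformly from $\mathcal P_0$, observe $x^t$, and set $y^t=\delta Gx^t-Bp^t$.
2. For each $i$, retain the rounds with $x_i^t\in\mathring{\mathcal X}_i$. Compute the nondecreasing least-squares fit of $y_i^t$ on $x_i^t$. Extend it to a continuous nondecreasing function $\hat\psi_i$ on $\mathcal X_i$, for example piecewise linearly.
3. For $p\in\mathcal P$, choose a *plug-in equilibrium* $\hat x=\hat x(p)\in\mathcal X$, meaning that
$$\langle\hat\psi(\hat x)-\delta G\hat x+Bp,\;v-\hat x\rangle\ge0\quad\text{for all }v\in\mathcal X.\tag{5}$$
4. In every round $t>n$, post a maximizer $p^t$ of $p^\top\hat x(p)$ over $\mathcal P$.

The algorithm of [BM] is the case $\mathcal P_0=\mathcal P$. Their $x^t$ has a density, so no round is dropped, and every solution of their equation $\hat\psi(\hat x)-\delta G\hat x=-Bp$ satisfies (5).

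A solution of (5) always exists. Indeed, apply Brouwer's theorem to $x\mapsto\Pi_{\mathcal X}(x-\hat\psi(x)+\delta Gx-Bp)$, where $\Pi_{\mathcal X}$ is the Euclidean projection. The solution pairs $(p,\hat x)$ form a compact set, so choosing a solution of largest revenue at each $p$ ensures that step 4 has a maximizer. Our bounds hold for any choice for which it has one.

Theorem 4 of [BM] assumes Assumption 1, the variational condition, $\mathcal P\subseteq Q(\mathring{\mathcal X})$, and Hölder continuity of the $\psi_i$ with smallest exponent $\alpha\in(0,1]$. It takes $\mathcal P_0=\mathcal P$ and $n=\lceil T^\beta\rceil$, where $\beta=\frac{2\alpha+1}{3\alpha+1}$. It asserts that, for $\gamma>2$ and large $T$, with probability at least $1-NT^{-\beta(\gamma-2)}$,
$$\begin{aligned}
R(T)&\lesssim\sqrt N\,T^\beta(\ln T)^{\frac{\alpha}{2\alpha+1}},\\
\sup_{p\in\mathcal P}\|\hat x(p)-x^\star(p)\|&\lesssim\sqrt N\,(\ln n/n)^{\frac{\alpha}{2\alpha+1}},\\
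\|p^t-p^\star\|^2&\lesssim\sqrt N\,(\ln n/n)^{\frac{\alpha}{2\alpha+1}}\quad\text{for }t>n,\text{ if }r\text{ is strongly concave}.
\end{aligned}\tag{6}$$
These hypotheses do not suffice.

**Proposition 1 (The printed statement fails).** *There are two one-consumer markets, both satisfying all of these hypotheses and (4), with the following property. For every $T$, every policy that posts prices in $\mathcal P$ has $R(T)\ge T/16$ with probability at least $1/2$ in one of the two markets.*

The gap lies in the application of the regression result [BM, Theorem 7]. Its proof uses two properties of the sample. Write $\varepsilon_i^t=y_i^t-\psi_i(x_i^t)$.

**Assumption 3.** The exploration rounds are independent, and there is $c>0$ such that the following hold for all $i$ and $t\le n$.

- **Exogeneity:** on $\{x_i^t\in\mathring{\mathcal X}_i\}$, $\ \mathbb E[e^{\lambda\varepsilon_i^t}\mid x_i^t]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.
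- **Coverage:** $\mathbb P(x_i^t\in I)\ge c|I|$ for every open interval $I\subseteq\mathcal X_i$.

Appendix H.1 of [BM] argues for coverage but does not check exogeneity, which can fail because $x^t$ depends on $\xi^t$. Both properties hold if the inclusion $\mathcal P_0\subseteq Q(\mathring{\mathcal X})$ is reversed, with a margin for the noise.

**Proposition 2 (Wide exploration).** *Suppose Assumptions 1 and 2 hold. With shocks as above, let consumers play the shocked equilibrium $x^t=x^\star(p^t-B^{-1}\xi^t)$, which is the solution of (4) whenever one exists in $\mathcal X$. If $\mathcal P_0$ is a box with side lengths $\ell_i$ and*
$$\mathcal P_0\supseteq Q(\mathcal X)+B^{-1}\operatorname{supp}\xi^1,\tag{7}$$
*then Assumption 3 holds with $c=\min_i\mu_i/(\kappa|b_i|\ell_i)$.*

Such a box exists for every noise law compatible with (4), since (4) confines $\xi^t$ to the compact set $F(\mathcal X)+B\mathcal P$.

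For the main theorem, fix $\gamma>2$ and put
$$\eta=\Bigl(\frac{4\gamma\sigma^2\ln n}{c\mu^2n}\Bigr)^{1/3},\qquad P_{\max}=\max_{p\in\mathcal P}\|p\|,\qquad R_{\max}=\max_{p\in\mathcal P\cup\mathcal P_0,\ x\in\mathcal X}|p^\top x|.$$

**Theorem 2 (Regret).** *Suppose Assumptions 1–3 hold, and let $n$ be large enough that $\mu\eta\le\sigma$ and $n\eta\ge2\max_i|\mathcal X_i|$. Set $\Delta=3\kappa\sqrt N\,\eta$. With probability at least $1-Nn^{2-\gamma}$,*
$$\sup_{p\in\mathcal P}\|\hat x(p)-x^\star(p)\|\le\Delta,\qquad R(T)\le2R_{\max}n+2P_{\max}T\Delta.$$
*If $r$ is $\nu$-strongly concave on $\mathcal P$, then on the same event $\|p^t-p^\star\|^2\le4P_{\max}\Delta/\nu$ for $t>n$.*

*In particular, for every $\alpha\in(0,1]$ and all large $T$, the choice $n=\lceil T^\beta\rceil$ gives all three bounds in (6) with probability at least $1-NT^{-\beta(\gamma-2)}$. The choice $n=\lceil T^{3/4}\rceil$ gives $R(T)\lesssim\sqrt N\,T^{3/4}\ln^{1/3}T$.*

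Together with Proposition 2, this proves every conclusion of [BM, Theorem 4] under its own hypotheses on the market, provided exploration takes place on a box satisfying (7). Proposition 1 shows that leaving $\mathcal P$ cannot be avoided in general.

**Remark 2 (Constants).** As in [BM], the symbol $\lesssim$ hides $P_{\max}$, $R_{\max}$ and the model and sampling constants. Our $\kappa$ also involves $\delta\|G\|$. Under the hypotheses of [BM] this dependence can be removed, and solutions of (5) solve their plug-in equation; see Remark 3.

## 4 Future directions: remaining limitations

Choosing a box that satisfies (7) requires rough prior bounds on $Q(\mathcal X)$ and on the shocks, and the box may contain negative prices. A seller restricted to $\mathcal P$ needs further assumptions, and it would be useful to know which ones suffice.

Theorem 2 allows unbounded sub-Gaussian errors, but Proposition 2 verifies exogeneity only for bounded shocks. Logit utility on $[0,1]$ lies outside Assumption 1, as it does in [BM]. We do not claim that the exponent $3/4$ is optimal.

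## Appendix Roadmap

- **Appendix A** proves Theorem 1.
- **Appendix B** proves an isotonic lemma and deduces Theorem 2.
- **Appendix C** proves the two propositions that concern the correction.

## A Uniqueness of Nash equilibrium via the residual

**Proof of Theorem 1.** Fix $p$ and write $\Gamma=\Gamma_p$.

**Step 1: The basic inequality.** We claim that, for $\lambda\in[0,1]$ and $x,x'\in\mathbb R^N$,
$$\|x-x'\|\le\kappa\,\bigl\|(x-\lambda\Gamma(x))-(x'-\lambda\Gamma(x'))\bigr\|.\tag{8}$$
Write $x-x'=z+e$ with $z=\lambda(\Gamma(x)-\Gamma(x'))$, so that the right side is $\kappa\|e\|$. By (1) and $\lambda^2\le\lambda$,
$$\mu_iz_i^2\le z_i\,\bigl(\delta G(z+e)\bigr)_i\quad\text{for every }i.$$

Under the contraction condition, this gives $|z|\le M|x-x'|$, so $(I_N-M)|x-x'|\le|e|$. Multiplying by $(I_N-M)^{-1}=\sum_{k\ge0}M^k\ge0$ proves (8).

Under the variational condition, summing over $i$ gives $m\|z\|^2\le\delta z^\top Ge$. Hence $\|z\|\le\delta\|G\|\|e\|/m$, which proves (8).

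**Step 2: Existence.** Take a closed ball centered at $0$ with radius greater than $\kappa\|\Gamma(0)\|$. Apply Brouwer's theorem to $\Gamma$ followed by radial projection onto this ball. We obtain $x=\lambda\Gamma(x)$ with $\lambda\in(0,1]$, where $\lambda<1$ only if $x$ lies on the boundary. By (8) with $x'=0$, we have $\|x\|\le\kappa\|\Gamma(0)\|$. Hence $\lambda=1$ and $x$ is an equilibrium.

**Step 3: Conclusion.** Taking $\lambda=1$ and $x'$ an equilibrium in (8) gives (2), and therefore uniqueness. Applying (2) at $x=x^\star(p')$, where $x=\Gamma_{p'}(x)$, gives (3) because each $f_i$ is $1/\mu_i$-Lipschitz. ∎

## B Finite-sample isotonic bound and regret

### B.1 The isotonic error in consumption units

**Lemma 1.** *Under the hypotheses of Theorem 2, with probability at least $1-Nn^{2-\gamma}$,*
$$|f_i(\hat\psi_i(u))-u|\le3\eta\quad\text{for all }i\text{ and all }u\in\mathcal X_i.$$

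**Proof.** Fix $i$ and drop it from the notation. Starting at the left endpoint of $\mathcal X$, mark off as many consecutive open *cells* of length $\eta$ as fit. There are at most $n/2$ cells, and every subinterval of $\mathcal X$ of length $2\eta$ contains one.

For a cell $I$, let $n_I$ count the rounds with $x^t\in I$. List the retained rounds with $x^t<\sup I$ in decreasing order of $x^t$, breaking ties by time. Let $W_k$ be the sum of the first $k$ errors $\varepsilon^t$ in this list, with $W_0=0$. Call $I$ *bad* if $W_k\ge k\mu\eta$ for some $k\ge n_I$. In particular, an empty cell is bad.

**Step 1: An overshoot forces a bad cell.** Suppose that $s=\hat\psi(u)$ and $f(s)>u+3\eta$. Since $f(s)\in\mathcal X$, the interval $[u,u+2\eta]$ lies in $\mathcal X$ and contains a cell $I$.

Let $J$ consist of the rounds in the list for $I$ with $\hat\psi(x^t)\ge s$. As $\hat\psi$ is nondecreasing, $J$ is an initial segment of the list and $|J|\ge n_I$. Lowering the fitted values on $J$ by a small common amount keeps the fit nondecreasing. Least-squares optimality therefore gives
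$$\sum_{t\in J}\bigl(y^t-\hat\psi(x^t)\bigr)\ge0.$$
For $t\in J$ we have $f(s)-f(\psi(x^t))=f(s)-x^t>\eta$, so (1) gives $s-\psi(x^t)\ge\mu\eta$. Consequently,
$$W_{|J|}=\sum_{t\in J}\bigl(y^t-\psi(x^t)\bigr)\ge\sum_{t\in J}\bigl(s-\psi(x^t)\bigr)\ge|J|\mu\eta,$$
and $I$ is bad.

**Step 2: Bad cells are rare.** Put $\theta=\exp(-\mu^2\eta^2/(2\sigma^2))$. Given $x^1,\dots,x^n$, the list is fixed and its errors are independent. By exogeneity and the Chernoff bound, the event $W_k\ge k\mu\eta$ has conditional probability at most $\theta^k$. So $I$ is bad with conditional probability at most $n\theta^{n_I}$, a bound that is trivial when $n_I=0$.

Since $\mu\eta\le\sigma$, we have $1-\theta\ge\mu^2\eta^2/(4\sigma^2)$. Taking expectations and using coverage,
$$\mathbb P(I\text{ is bad})\le n\prod_{t=1}^n\bigl(1-(1-\theta)\,\mathbb P(x^t\in I)\bigr)\le n\exp\Bigl(-\frac{nc\mu^2\eta^3}{4\sigma^2}\Bigr)=n^{1-\gamma}.$$

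The reflection $(x,y)\mapsto(-x,-y)$ handles undershoots $f(\hat\psi(u))<u-3\eta$. A union bound over two directions, at most $n/2$ cells, and $N$ consumers completes the proof. ∎

### B.2 Proof of Theorem 2

Work on the event of Lemma 1. A maximizer $p^\star$ exists because $r$ is continuous by (3).

**Step 1: Plug-in equilibria have small residual.** Let $\hat x$ solve (5) and put $s=\delta G\hat x-Bp$. If $f_i(s_i)>\hat x_i$, then coordinate $i$ of $\hat x$ can be increased within $\mathcal X_i$, so (5) forces $s_i\le\hat\psi_i(\hat x_i)$. Thus
$$\hat x_i<f_i(s_i)\le f_i(\hat\psi_i(\hat x_i))\le\hat x_i+3\eta.$$
The case $f_i(s_i)<\hat x_i$ is symmetric. Hence $\|\hat x-\Gamma_p(\hat x)\|\le3\sqrt N\eta$, and (2) gives $\|\hat x-x^\star(p)\|\le\Delta$.

**Step 2: Regret.** The estimated and true revenues differ by at most $P_{\max}\Delta$ on $\mathcal P$. For $t>n$, the price $p^t$ maximizes the estimated revenue, so
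$$r(p^\star)-r(p^t)\le2P_{\max}\Delta.$$
Each exploration round costs at most $2R_{\max}$, which gives the bound on $R(T)$. Under strong concavity, $\frac\nu2\|p^t-p^\star\|^2\le r(p^\star)-r(p^t)$, which gives the price bound.

**Step 3: Exponents.** Since $\frac{\alpha}{2\alpha+1}\le\frac13$, we have $\eta\lesssim(\ln n/n)^{\alpha/(2\alpha+1)}$. For $n=\lceil T^\beta\rceil$, the identity $1-\frac{\beta\alpha}{2\alpha+1}=\beta$ gives (6), and $n^{2-\gamma}\le T^{-\beta(\gamma-2)}$. The last assertion is the case $\alpha=1$, which is always available because no Hölder condition was used. ∎

**Remark 3 (Matching the original constants).** Assume the hypotheses of [BM] on the market. Then $x^\star(\mathcal P)$ is a compact subset of $\mathring{\mathcal X}$. For large $n$, Step 1 places both $\hat x$ and $x'=\Gamma_p(\hat x)$ in $\mathring{\mathcal X}$. So (5) becomes the plug-in equation of [BM], and $\psi(x')=\delta G\hat x-Bp$.

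If $\alpha<1$, then $\kappa\eta=o\bigl((\ln n/n)^{\alpha/(2\alpha+1)}\bigr)$, so $\kappa$ affects only how large $T$ must be. If $\alpha=1$, let $L$ be a common Lipschitz constant of the $\psi_i$. Assumption 1 and the variational condition give $\langle F(x)-F(v),x-v\rangle\ge m\|x-v\|^2$ on $\mathcal X$. Therefore
$$m\|\hat x-x^\star(p)\|\le\|F(\hat x)+Bp\|=\|\psi(\hat x)-\psi(x')\|\le3L\sqrt N\eta,$$
and $L/m$ can replace $\kappa$ in $\Delta$.

## C The exploration design

### C.1 Proof of Proposition 1

We use a standard two-point argument. Take $N=1$, $G=0$, $b_1=1$, $\mathcal X=[0,5]$ and $\mathcal P=[1,2]$. Let $\xi^t=\pm2$ with equal probability.

In market I, let $\psi(x)=x-4$. In market II, keep this function outside $(1,3)$ and interpolate linearly through $(1,-3)$, $(3/2,-2)$ and $(3,-1)$. Both functions are continuous, with all slopes in $[2/3,2]$, and both have $Q(\mathring{\mathcal X})=(-1,4)\supset\mathcal P$. The hypotheses therefore hold with $\alpha=1$.

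For $p^t\in\mathcal P$, the point $4-p^t+\xi^t$ lies in $[0,1]\cup[4,5]$, where the two functions agree. It solves (4) in both markets. Given the same shocks and internal randomness, a policy thus sees the same data and posts the same prices in both.

On $\mathcal P$, the two revenues are $p(4-p)$ and $\frac32p(3-p)$. They are strongly concave, with maximizers $2$ and $3/2$. In each round the two regrets add up to
$$(p^t-2)^2+\tfrac32\bigl(p^t-\tfrac32\bigr)^2\ge\tfrac18.$$
The cumulative regrets therefore always add up to at least $T/8$. Hence one of them is at least $T/16$ with probability at least $1/2$. ∎

**Remark 4 (Gaussian shocks).** Appendix H.1 of [BM] works on all of $\mathbb R^N$ with an everywhere positive noise density. This does not restore exogeneity. Extend market I to $\mathbb R$ and take $\xi$ standard normal. Given $x$, the price has the law $N(4-x,1)$ conditioned on $[1,2]$. Hence
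$$\frac{d}{dx}\mathbb E[y\mid x]=\operatorname{Var}(p\mid x)\le\frac14,$$
whereas $\psi'=1$. The regression function does not agree with $\psi$ on any nondegenerate interval.

### C.2 Proof of Proposition 2

The rounds are i.i.d., so we drop $t$. Put $q=p-B^{-1}\xi$, so that $x=x^\star(q)$. The pairs $(q_i,\xi_i)$ are independent across $i$. By (7), the conditional density of $q_i$ given $\xi_i$ equals $1/\ell_i$ on $Q_i(\mathcal X)$, whatever the value of $\xi_i$. The first-order condition of consumer $i$ gives
$$x_i\in\mathring{\mathcal X}_i\quad\Longrightarrow\quad q_i=Q_i(x)\in Q_i(\mathcal X)\ \text{ and }\ \varepsilon_i=-\xi_i.\tag{9}$$

**Step 1: Exogeneity.** By Bayes' rule, on $\{q_i\in Q_i(\mathcal X)\}$ the conditional law of $\xi_i$ given $q$ is its unconditional law. Since $x$ is a function of $q$, (9) and the tower property give exogeneity.

**Step 2: Coverage.** Fix $q_{-i}$ and let $g(q_i)=x_i^\star(q)$. By (3), $g$ is Lipschitz with constant $\kappa|b_i|/\mu_i$. We have $x_i=f_i(\delta(Gx)_i-b_iq_i)$, and both $Gx$ and $\psi_i$ are bounded. So $g$ attains both endpoints of $\mathcal X_i$, and hence maps onto $\mathcal X_i$.

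For an open interval $I\subseteq\mathcal X_i$, the set $g^{-1}(I)$ therefore has Lebesgue measure at least $\mu_i|I|/(\kappa|b_i|)$. By (9) it lies in $Q_i(\mathcal X)$, where $q_i$ has density $1/\ell_i$ given $q_{-i}$. Thus $\mathbb P(x_i\in I\mid q_{-i})\ge c|I|$, and averaging over $q_{-i}$ gives coverage. ∎
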